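# Wasserstein Complexity of Score-Based Generative Models over All Forward Processes: An Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euler sampler of a score-based generative model is determined by two scalar functions, the coefficients $f$ and $g$ of the forward SDE. Gao, Nguyen and Zhu asked how far this choice can reduce the iteration complexity in the 2-Wasserstein distance for smooth strongly log-concave data. We study the question with no stepsize condition, and find that the answer depends on whether $(f,g)$ is tuned to the data.

First, every choice of $(f,g)$ with $K$ steps has error at least $\sqrt d\,(2K)^{-C}$ on some well-conditioned distribution, even with exact scores. Second, suppose the mode is at the origin and satisfies a generic nondegeneracy condition. Then a pair $(f,g)$ computed from $d^2+d$ derivatives at the mode reaches accuracy $\epsilon$ in a number of steps polynomial in $d$, the condition number and $\log(1/\epsilon)$. These tuned processes are not practical, but they show that the unmodified Euler sampler has no polynomial lower bound in $1/\epsilon$ on any such distribution.

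## 1 Introduction

A diffusion model produces data by running a noising process backwards (Ho et al., 2020; Song et al., 2021). In the SDE formulation the noising process is

$$d\mathbf x_t=-f(t)\mathbf x_t\,dt+g(t)\,d\mathbf B_t,\qquad \mathbf x_0\sim p_0, \tag{1.1}$$

where the user chooses the continuous functions $f,g\ge0$. Samples are obtained from $K$ Euler steps on the time-reversed equation, each with one evaluation of the score.

Gao, Nguyen and Zhu (2025) analyzed this sampler for general $(f,g)$ and smooth strongly log-concave $p_0$. Under a stepsize condition they obtained the complexity $\widetilde O(d/\epsilon^2)$ in the 2-Wasserstein distance. For Gaussian data they derived the lower bound $\Omega(\sqrt d/\epsilon)$ by an expansion in the stepsize. In their Section 3.4 they ask whether other choices of $(f,g)$ do better, and show that their upper bound cannot certify an improvement.

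The rate $\sqrt d/\epsilon$ has since been attained for the closely related DDPM sampler, and is usually regarded as optimal. However, an expansion with $(f,g)$ fixed says nothing about pairs that change with $\epsilon$, or about large steps. We determine the power of the whole family (1.1) at the level of polynomial versus polylogarithmic dependence on $1/\epsilon$.

**Our Contributions.**

- We prove a lower bound for every forward process (Theorem 1). A process that works for all well-conditioned data needs $\Omega((\sqrt d/\epsilon)^c)$ steps, for an absolute $c>0$. No bound on the coefficients and no stability condition is assumed.
- We show that tuning gives an exponential improvement in $\epsilon$ (Theorem 2). For generic data with mode at the origin, the same sampler needs only $\mathrm{poly}(d,\kappa,\log(1/\epsilon))$ steps, where $\kappa$ is the condition number.
- We construct a single forward process of this length that is $\epsilon$-accurate on an $\epsilon$-dense family of strongly log-concave distributions (Corollary 3).
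- The lower bound rests on a sum-of-squares identity for the sampler's response to two high-frequency perturbations of a Gaussian. The upper bound shows that $(f,g)$ can make the sampler execute any Boolean circuit with queries to $\nabla\log p_0$.

### 1.1 Related Work

Arsenyan et al. (2025) and Koike (2026) prove Wasserstein bounds of order $\sqrt d/K$, up to logarithms, for DDPM. First-order lower bounds appear in Gao et al. (2025), Jiao et al. (2025) and Koike (2026). They concern a fixed forward process or the DDPM coefficients. The query lower bound of Xun and Price (2026) applies to all algorithms, but concerns the dimension and uses inexact scores. We know of no earlier lower bound covering all $(f,g)$.

Hurault et al. (2026) tune the forward process to cancel the leading error in one eigendirection of a Gaussian. Becker et al. (2026) relate optimal interpolant schedules for Gaussians to Zolotarev's rational approximation. For general data, Chen et al. (2026) and Gatmiry et al. (2026) reach polylogarithmic dependence on $1/\epsilon$ by replacing the Euler scheme with a different algorithm. Theorem 2 keeps the scheme. The algorithm that we encode in $(f,g)$ is the proximal sampler (Lee et al., 2021; Chen et al., 2022), with gradient-only rejection as in Chen et al. (2026) and Beskos et al. (2006). We claim no novelty for it.

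Gradient methods are known to simulate computation when the objective or the training data are designed for it (Chatziafratis et al., 2019; Abbe and Sandon, 2020). Here the potential is given, and only scalar coefficients are designed. We borrow the storage of bits in a real number from Siegelmann and Sontag (1995), and the use of reciprocal roots as stepsizes from Young (1953). Our lower bound extends the elementary observation that the squares of real Euler steps cannot cancel; compare the order barrier of Sheng (1989).

**Notations.** We write $\mathcal L(X)$ for the law of $X$, $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$, and $\mathcal W_2$ for the 2-Wasserstein distance. The symbols $\xi,\xi_k$ denote independent standard Gaussian vectors. Constants are absolute unless stated otherwise.

## 2 Preliminaries on the Euler Sampler

**Forward process.** Put $a(t)=\exp(-\int_0^tf)$ and $\tau(t)=\int_0^tg^2/a^2$. The law $p_t$ of $\mathbf x_t$ is that of $a(t)(\mathbf x_0+\sqrt{\tau(t)}\,\xi)$. Let $s_\tau$ be the score of $p_0*\mathcal N(0,\tau I)$. Then $\nabla\log p_t(x)=s_{\tau(t)}(x/a(t))/a(t)$.

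**Algorithm.** A *schedule* is a tuple $(f,g,T,K)$. Let $T_k=T-kT/K$, and let $F_k$ and $G_k$ be the integrals of $f$ and $g^2$ over $[T_k,T_{k-1}]$. Given a score estimate $\hat s$, the sampler of Gao et al. is

$$\mathbf y_k=(1+F_k)\mathbf y_{k-1}+G_k\,\hat s(\mathbf y_{k-1},T_{k-1})+\sqrt{G_k}\,\xi_k,\qquad \mathbf y_0\sim\mathcal N(0,a(T)^2\tau(T)I). \tag{2.1}$$

**Normal form.** Set $u_k=\mathbf y_k/a(T_k)$ and $\tau_k=\tau(T_{k-1})$. Then $u_K=\mathbf y_K$, $u_0\sim\mathcal N(0,\tau_1I)$, and

$$u_k=A_ku_{k-1}+b_ks_{\tau_k}(u_{k-1})+\sqrt{v_k}\,\xi_k+\mathrm{err}_k, \tag{2.2}$$

where $A_k=(1+F_k)e^{-F_k}$, $v_k=G_k/a(T_k)^2$ and $b_k=e^{F_k}v_k$. The term $\mathrm{err}_k$ is the score error multiplied by $v_ka(T_k)\le v_k$.

Conversely, any numbers $A_k\in(0,1]$ and $b_k\ge0$ arise from smooth $f,g\ge0$. Take $g$ to be a bump in the first half of $[T_k,T_{k-1}]$ and $f$ a bump in the second half. For this choice,

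$$v_k=\frac{A_kb_k}{1+F_k},\qquad \tau_k=\sum_{j\ge k}v_j. \tag{2.3}$$

**Two standard facts.** Write $V=-\log p_0$ and $\pi_{u,\tau}(x)\propto\exp(-V(x)-\|x-u\|^2/2\tau)$. For $X\sim\pi_{u,\tau}$,

$$s_\tau(u)=-\mathbb E\nabla V(X)=(\mathbb EX-u)/\tau. \tag{2.4}$$

Let $\pi\propto e^{-U}$ and $\pi'\propto e^{-U'}$ have smooth $\lambda$-strongly convex potentials. Synchronous coupling of their Langevin diffusions gives

$$\mathcal W_2(\pi,\pi')\le\lambda^{-1}\sup\|\nabla U-\nabla U'\|. \tag{2.5}$$

## 3 Main Results

### 3.1 Assumptions

**Assumption 1.** The potential $V$ is $m$-strongly convex and $L$-smooth, and $\nabla V(0)=0$. We write $\kappa=L/m$.

**Assumption 2.** For every $k$, $\|\hat s(\mathbf y_{k-1},T_{k-1})-\nabla\log p_{T_{k-1}}(\mathbf y_{k-1})\|_{L_2}\le M$.

Apart from the position of the mode, these are Assumptions 1 and 3 of Gao et al. We impose neither their time regularity of the score nor their stepsize condition.

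The upper bound needs one more assumption. Let $Hx+Q(x)$ be the Taylor expansion of $\nabla V$ at the origin, with $Q$ homogeneous of degree two. Fix an orthonormal eigenbasis $e_1,\dots,e_d$ of $H$, with eigenvalues $h_i$. In this basis put $q_{ij}=Q_i(e_j)$ and $\bar q_i=\sum_jq_{ij}$. We call the $d^2+d$ numbers $(h_i,q_{ij})$ the *signature* of $p_0$.

**Assumption 3.** For some $\Lambda\ge\max(2,L,1/m)$ and all $x$,

$$\|Q(x)\|\le\Lambda\|x\|^2,\qquad \|\nabla V(x)-Hx-Q(x)\|\le\Lambda\|x\|^3.$$

Moreover, all the numbers $|h_i-h_j|$ with $i\ne j$, $|q_{ij}|$ and $|\bar q_i|$ are at least $1/\Lambda$.

Suppose Assumption 1 holds and $V$ is $C^4$ near the origin. Then Assumption 3 holds for some $\Lambda$, unless the second and third derivatives at the origin lie in a closed null set. Symmetric and product distributions belong to this exceptional set. No extra smoothness is required away from the mode.

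### 3.2 Main Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $d\ge2$ and every schedule with $K$ steps, there is a distribution $p_0$ satisfying Assumption 1 with $m=1/4$ and $L=2$ such that, with exact scores,*

$$\mathcal W_2(\mathcal L(\mathbf y_K),p_0)\ge\sqrt d\,(2K)^{-C}.$$

The proof uses only the form (2.2). It allows any real $A_k\neq0$ and $b_k$, any $v_k\ge0$, any nonincreasing levels $\tau_k$, and any nondegenerate centered isotropic Gaussian prior. It therefore also covers DDPM, DDIM and exponential integrators with freely chosen coefficients.

**Theorem 2.** *Fix $d\ge2$, $\epsilon\in(0,1)$, the constants $m,L,M,\Lambda$, and a signature. There is a schedule with smooth $f,g\ge0$ and*

$$K\le\big(d\,\kappa\log(\Lambda/\epsilon)\big)^C$$

*such that $\mathcal W_2(\mathcal L(\mathbf y_K),p_0)\le\epsilon$ whenever $p_0$ has this signature and Assumptions 1–3 hold. Here $C$ is an absolute constant.*

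The schedule does not depend on the eigenvectors of $H$.

### 3.3 An Example

Any distribution can be given a fixed signature by a small change near its mode. This yields one forward process that serves a dense family.

**Corollary 3.** *Fix $d\ge2$, $m$, $L$ and $\epsilon\in(0,1)$. There is a schedule with $K\le\mathrm{poly}(d,\kappa,\log((L+1/m)/\epsilon))$ and the following property. Every $p_0$ satisfying Assumption 1 is within $\mathcal W_2$-distance $\epsilon$ of a distribution $\tilde p_0$ on which the sampler, with exact scores, has error at most $\epsilon$. This $\tilde p_0$ satisfies Assumption 1 with constants $m/2$ and $2L$.*

The proof is in Appendix B. Table 1 compares the results.

| Forward process | Number of steps | Reference |
|---|---|---|
| Fixed, with a stepsize condition | $\widetilde O(d/\epsilon^2)$ | Gao et al. (2025) |
| DDPM | $\widetilde O(\sqrt d/\epsilon)$ | Arsenyan et al. (2025); Koike (2026) |
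| Arbitrary, common to all data | $\Omega((\sqrt d/\epsilon)^c)$ | Theorem 1 |
| Tuned to the signature | $\mathrm{poly}(d,\log(\Lambda/\epsilon))$ | Theorem 2 |

*Table 1: Steps needed for accuracy $\epsilon$, with $m$ and $L$ fixed.*

### 3.4 Discussions

*(1) Do the two theorems concern the same class of data?* The distributions in Theorem 1 are symmetric, but they can be made nondegenerate. By (2.4) and (2.5), a uniformly small change in $\nabla V$ changes every $s_\tau$ by no more. For a fixed schedule, the perturbation in Appendix B therefore changes the error as little as we wish.

Consider, then, all distributions satisfying Assumption 1 with $m=1/8$, $L=4$, and Assumption 3 for some $\Lambda$. Each of them admits schedules with error $\exp(-K^c)$ for all large $K$. Yet each schedule has error at least $(2K)^{-C}$ on one of them.

*(2) Does the tuned schedule memorize $p_0$?* No. By Corollary 3, a single schedule serves an $\epsilon$-dense family. The information that distinguishes its members reaches the sampler through the score.

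*(3) Is the tuned schedule usable?* It is not. Its coefficients are astronomically large and small, it needs the signature to very high precision, and it adds almost no noise relative to the signal. It tolerates any $M$ only because Assumption 2 is not scale invariant. It improves on $\sqrt d/\epsilon$ once $\epsilon$ is below an inverse polynomial in $d\kappa\log\Lambda$. Its role is to mark a limit: on generic data, a polynomial lower bound for tuned schedules requires a restriction such as stability or bounded precision.

## 4 Analysis: Proofs of the Main Results

### 4.1 Proof of Theorem 1

The sampler acts independently on the factors of a product distribution, and $\mathcal W_2^2$ adds over factors. It therefore suffices to treat $d=2$. By appending steps with $A_k=1$ and $b_k=v_k=\tau_k=0$, we may assume that $K$ exceeds any absolute constant. If $\tau_1=0$ the output is zero, so assume $\tau_1>0$.

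**Test distributions.** Choose $\sigma_0^2\in[1,2]$ at distance at least $1/(2K)$ from every number $b_k/A_k-\tau_k$. We measure lengths in units of $\sigma_0$, which divides $b_k,v_k,\tau_k$ by $\sigma_0^2$. Consider

$$p_0(x)\propto e^{-\|x\|^2/2}\psi(x),\qquad \psi(x)=1+\alpha\cos(\omega\cdot x)+\beta\cos(\omega'\cdot x), \tag{4.1}$$

with $\|\omega\|,\|\omega'\|\le K^{41}$ and $|\alpha|,|\beta|\le K^{-90}$. The function $\psi$ is even and $\|\nabla^2\log\psi\|=O(K^{-8})$. So in the original units these distributions satisfy Assumption 1 with $m=1/4$ and $L=2$.

Suppose, for a contradiction, that the error is at most $\epsilon=K^{-C_0}$ on all of them, where $C_0$ is a large absolute constant.

**Removing the linear part.** Put $S_k=1+\tau_k$, $\sigma_k^2=\tau_k/S_k$, and $\Psi_k=\nabla\log(\psi*\mathcal N(0,\sigma_k^2I))$. The field $\Psi_k$ is odd, and

$$s_{\tau_k}(u)=S_k^{-1}\big(-u+\Psi_k(u/S_k)\big).$$

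Let $R_k=\prod_{j>k}(A_j-b_j/S_j)\neq0$ and $Y_k=R_ku_k$. Then $Y_K=u_K$. For a Brownian motion $\mathbf B$ and times $0<t_1\le\dots\le t_{K+1}$, we have $Y_0=\mathbf B_{t_1}$ and

$$Y_k=Y_{k-1}+X_k(Y_{k-1})+\mathbf B_{t_{k+1}}-\mathbf B_{t_k},\qquad X_k(x)=w_k\Psi_k(\ell_kx). \tag{4.2}$$

Here $\ell_k=1/(|R_{k-1}|S_k)$, and the choice of $\sigma_0$ gives

$$|w_k|\ell_k=\frac{|b_k/A_k|}{S_k\,|S_k-b_k/A_k|}\le1+4K\le5K.$$

Thus $X_k(0)=0$ and $\|\nabla X_k\|\le1/K$, however large the original coefficients are.

We make two modifications, after which the error is still $O(\epsilon)$.

- The case $\psi=1$ shows that $t_{K+1}=1+O(\epsilon)$. We rescale $Y$ so that $t_{K+1}=1$.
- We replace $\ell_k$ by $\max(\ell_k,e^{-K})$, keeping $w_k\ell_k$ fixed. This changes $X_k(x)$ by at most $K^{O(1)}e^{-K}\|x\|^2$, and ensures $|w_k|\le5Ke^K$.

**Choosing a window and a scale.** Put $\theta=K^{-2}$, $\rho_k=\ell_kt_k$ and $\nu_k=1/t_k-1$. Choose $r\in[\theta^6,2\theta^6]$ at distance at least $K^{-13}/2$ from every $|\rho_k-1|$. Let $J=\{k:|\rho_k-1|<r\}$. For $k\in J$ we have $\ell_k\ge1/2$, so $|w_k|\le10K$. Define

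$$\mathcal M(x)=x+\sum_{k\in J:\ \sigma_k^2+\nu_k\le2x}|w_k|\ \le\ x+10K^2.$$

Let $\Delta$ maximize $\mathcal M(x)/x^2$ over $x\ge K^{-80}$. The maximum is at least $K^{80}$, so $K^{-80}\le\Delta\le K^{-38}$.

For $k\in J$ put $c_k=w_k/\Delta$ and $z_k=(\sigma_k^2+\nu_k)/(2\Delta)$. Sums involving these quantities run over $J$. The sequence $z_k$ is nonincreasing. With $\mu=1+\sum_{z_k\le1}|c_k|$, the choice of $\Delta$ gives

$$\sum_{z_k\le x}|c_k|\le\mu x^2\quad(x\ge1),\qquad\text{hence}\qquad \sum_k|c_k|e^{-\lambda z_k}=O(\mu/\lambda^2)\quad(0<\lambda\le2). \tag{4.3}$$

Finally let $\lambda_0=16\theta^2$, $n_k=c_ke^{-z_k}$, $n_k'=c_ke^{-\lambda_0z_k}$, and

$$E_k=\sum_{j<k}n_j-e^{-z_k},\qquad E_k'=\lambda_0\sum_{j<k}n'_j-e^{-\lambda_0z_k}.$$

The next result records what accuracy implies at first and second order in $(\alpha,\beta)$.

**Proposition 4.** *If $C_0$ is large enough, then*

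$$\lambda\sum_kc_ke^{-\lambda z_k}=1+O(\theta^2\mu)\qquad(\lambda_0\le\lambda\le2), \tag{4.4}$$

$$\sum_ke^{-\theta\nu_k/\Delta}\Big[(1+\theta)n_kE_k'+(\lambda_0+\theta)n_k'\big(E_k+(1+\theta)n_k\big)\Big]=O(\theta^2\mu^2). \tag{4.5}$$

#### 4.1.1 Completing the Proof of Theorem 1

By (4.4) at $\lambda_0$ and (4.3),

$$E_k'=1-e^{-\lambda_0z_k}-\lambda_0\sum_{j\ge k}n'_j+O(\theta^2\mu)=O\big(\theta^2\mu(1+z_k)^2\big).$$

So the terms with $E'_k$ contribute $O(\theta^2\mu^2)$ to (4.5). Since $z_k$ is nonincreasing, (4.3) also gives $|E_k|+|n_k|=O(\mu e^{-z_k/2})$. Moreover $e^{-\theta\nu_k/\Delta}n_k'=c_k(1+O(\theta z_k))$. Dividing (4.5) by $\lambda_0+\theta$, we obtain

$$\mathcal S:=\sum_kc_k(E_k+n_k)=O(\theta\mu^2). \tag{4.6}$$

We now write $\mathcal S$ as a sum of squares. Let $U_j=\sum_{k\ge j}c_k$ and $U(x)=\sum_{z_k\le x}c_k$. Exchanging sums gives $\mathcal S=\sum_jn_jU_j-\sum_jn_j$. Use

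$$2c_jU_j=c_j^2+U_j^2-(U_j-c_j)^2,\qquad e^{-z_j}=\int_{z_j}^\infty e^{-x}dx.$$

The set $\{j:z_j\le x\}$ is a final segment of $J$, so the differences telescope and

$$2\mathcal S=\sum_jc_j^2e^{-z_j}+\int_0^\infty U(x)^2e^{-x}dx-2\sum_jn_j.$$

By (4.4), $\sum_jn_j=1+O(\theta^2\mu)$. The function $\Phi(\lambda)=\int_0^\infty U(x)e^{-\lambda x}dx$ equals $\lambda^{-2}+O(\theta^2\mu)$ on $[1,2]$, and $\Phi''=O(\mu)$ there. A difference quotient with step $\theta$ yields $\int_0^\infty xU(x)e^{-x}dx=2+O(\theta\mu)$. Since $\int_0^\infty x^2e^{-x}dx=2$,

$$2\mathcal S=\sum_jc_j^2e^{-z_j}+\int_0^\infty(U(x)-x)^2e^{-x}dx+O(\theta\mu). \tag{4.7}$$

If $\mu\ge3/2$, the first term is at least $(\mu-1)^2/(eK)$ by the Cauchy–Schwarz inequality. If $\mu<3/2$, then $|U|\le1/2$ on $[0,1]$, and the integral is at least $1/(24e)$. In both cases the two terms total $\Omega(\mu^2/K)$. As $\theta=K^{-2}$, this contradicts (4.6) for large $K$. ∎

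#### 4.1.2 Proof of Proposition 4

We need a Taylor estimate that is uniform in the unbounded numbers $\ell_k$. Its proof is in Appendix A.1.

**Lemma 5.** *Let $\phi(x)=e^{-i\zeta\cdot x}$ with $\|\zeta\|\le K^{42}$, and let $|\alpha|,|\beta|\le\delta\le K^{-90}$. Then $\mathbb E\phi(Y_K)$ differs from its Taylor polynomial of degree two in $(\alpha,\beta)$ by at most $K^{O(1)}\delta^{5/2}$.*

The same holds for $\int\phi\,dp_0$, which is a ratio of affine functions of $(\alpha,\beta)$. The two expectations differ by at most $K^{O(1)}\epsilon$. Taking $\delta=\epsilon^{2/5}$, we see that their Taylor coefficients of degree at most two differ by at most $K^{O(1)}\epsilon^{1/5}$.

**The coefficients.** We use only frequencies with $\|\omega\|,\|\omega'\|\ge K^{17}$. Write $\mathsf g(\zeta)=e^{-\|\zeta\|^2/2}$. Up to an error $O(e^{-K^3})$, the coefficient of $\alpha$ in $\int\phi\,dp_0$ is $\frac12\sum_\pm\mathsf g(\zeta\mp\omega)$, and that of $\alpha\beta$ is zero.

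For the sampler, let $\varphi_k$ and $\tilde\varphi_k$ be the two cosines in (4.1), convolved with $\mathcal N(0,\sigma_k^2I)$. Evaluate them and their derivatives at $\ell_k\mathbf B_{t_k}$. Differentiating (4.2) at $\alpha=\beta=0$ gives

$$\partial_\alpha Y_K=\sum_kw_k\nabla\varphi_k,\qquad \partial_\beta Y_K=\sum_kw_k\nabla\tilde\varphi_k,$$

$$\partial_\alpha\partial_\beta Y_K=\sum_{j<k}w_jw_k\ell_k\big(\nabla^2\tilde\varphi_k\nabla\varphi_j+\nabla^2\varphi_k\nabla\tilde\varphi_j\big)-\sum_kw_k\nabla(\varphi_k\tilde\varphi_k),$$

where the sums run over all steps.

Given $\mathbf B_1$, the vector $\ell_k\mathbf B_{t_k}$ has mean $\rho_k\mathbf B_1$, and its covariance with $\ell_j\mathbf B_{t_j}$ is $\rho_j\rho_k\nu_{\max(j,k)}I$. Put $\varsigma_k=(\sigma_k^2+\rho_k^2\nu_k)/2$ and split each cosine into exponentials. The coefficients of $\alpha$ and $\alpha\beta$ in $\mathbb E\phi(Y_K)$ are then $\frac12\sum_\pm\mathcal A(\pm\omega)$ and $\frac14\sum_{\pm,\pm}\mathcal B(\pm\omega,\pm\omega')$, where

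$$\mathcal A(\omega)=\sum_kw_k(\zeta\cdot\omega)e^{-\|\omega\|^2\varsigma_k}\,\mathsf g(\zeta-\rho_k\omega),$$

$$\mathcal B(\omega,\omega')=\sum_{j,k}P_{jk}(\zeta)\,\Gamma_{jk}\,\mathsf g(\zeta-\rho_j\omega-\rho_k\omega'),$$

$$\Gamma_{jk}=\exp\big(-\|\omega\|^2\varsigma_j-\|\omega'\|^2\varsigma_k-(\omega\cdot\omega')\rho_j\rho_k\nu_{\max(j,k)}\big)\le1,$$

$$P_{jk}(\zeta)=\begin{cases}w_jw_k\,(\zeta\cdot\omega')\,\big((\zeta-\ell_k\omega')\cdot\omega\big),&j<k,\\ w_jw_k\,(\zeta\cdot\omega)\,\big((\zeta-\ell_j\omega)\cdot\omega'\big),&j>k,\\ w_k^2(\zeta\cdot\omega)(\zeta\cdot\omega')-w_k\,\zeta\cdot(\omega+\omega'),&j=k.\end{cases}$$

Each term is a Gaussian bump in $\zeta$, multiplied by a polynomial with coefficients at most $K^{O(1)}e^{2K}$. We select the steps in $J$ by integrating over $\zeta$.

**First order.** Take $\|\omega\|^2=\lambda/\Delta$, and let $\omega^\perp$ be $\omega$ rotated by a right angle. Integrate the coefficient of $\alpha$ over

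$$\{x\omega+x'\omega^\perp:\ |x-1|\le r,\ |x'|\le r\}.$$

By the choice of $r$, every bump is centered at distance at least $K^3$ from the boundary. The centers inside are $\omega$ and the points $\rho_k\omega$ with $k\in J$. The region has polynomial area, so for $C_0$ large enough,

$$\|\omega\|^2\sum_{k\in J}w_k\rho_ke^{-\|\omega\|^2\varsigma_k}=1+O(\theta^2).$$

By (4.3), replacing each $\rho_k$ by $1$, also inside $\varsigma_k$, costs $O(r\mu/\lambda)=O(\theta^4\mu)$. This proves (4.4).

**Second order.** Take $\|\omega\|^2=1/\Delta$, $\|\omega'\|^2=\lambda_0/\Delta$ and $\omega\cdot\omega'=\theta/\Delta$. The angle between these vectors has cosine $1/4$. Integrate the coefficient of $\alpha\beta$ over

$$\{x\omega+x'\omega':\ |x-1|\le r,\ |x'-1|\le r\}.$$

The same reasoning gives

$$\sum_{j,k\in J}\Gamma_{jk}\big[P_{jk}(\rho_j\omega+\rho_k\omega')+w_jw_k\,\omega\cdot\omega'\big]=O(\theta^2).$$

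Drop the terms $w_jw_k\,\omega\cdot\omega'=\Delta\theta c_jc_k$, and replace every $\rho$ and $\ell$ by $1$. Note that $\ell_k=\rho_k(1+\nu_k)$ and $\nu_{\max(j,k)}\le2\Delta z_j$. So the $(j,k)$ term changes by

$$O(r+\Delta)\,\big(|c_jc_k|+\mathbf 1_{j=k}|c_k|\big)\,e^{-(z_j+\lambda_0z_k)/4}.$$

By (4.3) these changes sum to $O(\theta^6\mu^2/\lambda_0^2)=O(\theta^2\mu^2)$. After the replacement, the three cases of $P_{jk}$ are

$$c_jc_k(\lambda_0+\theta),\qquad c_jc_k(1+\theta)\lambda_0,\qquad c_k^2(1+\theta)(\lambda_0+\theta)-c_k(1+\lambda_0+2\theta).$$

Grouping the terms by $\max(j,k)$ gives (4.5). ∎

### 4.2 Proof of Theorem 2

The sampler commutes with orthogonal maps, so we take $H$ to be diagonal. Let $n$ be $\lceil d+\kappa+\log(\Lambda/\epsilon)\rceil$ plus a large absolute constant. A quantity is *polynomial* if it is at most $n^{O(1)}$, and *moderate* if its magnitude is at most $\exp(n^{O(1)})$. Each hidden exponent depends only on those fixed before it, and so is absolute. All constructions depend only on the data fixed in Theorem 2.

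We pass through three models of computation. The first consists of sequences of *moves*, started at $u=0$:

- (M1) $u\mapsto-\beta H(u-c\nabla V(u))$, with $\beta>0$ and $c\ge0$;
- (M2) $u\mapsto-Hu-\bar q$;
- (M3) $u\mapsto-H(u+\xi)$, with a fresh $\xi$.

The second consists of *register programs*. These are sequences of the following instructions on $x\in\mathbb R^d$, started at $x=0$:

- (I1) $x_i\leftarrow\lambda x_i+\lambda'x_j+\lambda''$, with $j\neq i$;
- (I2) $x_i\leftarrow\cos x_i$;
- (I3) $x_i\leftarrow x_i+\lambda\zeta$, with a fresh $\zeta\sim\mathcal N(0,1)$;
- (I4) $x\leftarrow x-c\nabla V(x)$, with $c\ge0$.

The third consists of *gradient circuits* of word length $p$. These are Boolean circuits with fair coins and query gates. A query gate has a fixed index $i$ and reads a point $x\in(2^{-p}\mathbb Z\cap[-2^p,2^p))^d$ from earlier bits. It receives, in binary, an arbitrary multiple of $2^{-p-2}$ within $2^{-p}$ of $\partial_iV(x)$. We call such an answer *admissible*. The output is a point in the same format as $x$.

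**Proposition 6.** *For any sequence of $N$ moves, there is a schedule with $K\le3N+1$ whose output is within $\epsilon$ in $L_2$ of the output of the moves.*

**Proposition 7.** *Any register program of polynomial length with moderate coefficients is approximated within $\epsilon$ in $L_2$ by a polynomial number of moves.*

**Proposition 8.** *For any gradient circuit of polynomial size and word length, there is such a register program whose output is within $\epsilon$ in $L_2$ of a run of the circuit with admissible answers.*

**Proposition 9.** *There is a gradient circuit of polynomial size and word length whose output law is within $\epsilon$ of $p_0$ in $\mathcal W_2$, for every admissible way of answering its queries.*

Proposition 9 is a finite-precision version of a known algorithm, and is proved in Appendix A.3.

#### 4.2.1 Completing the Proof of Theorem 2

Apply Propositions 8, 7 and 6, in this order, to the circuit of Proposition 9. The resulting schedule has $K\le n^{O(1)}$ and error at most $4\epsilon$. Replace $\epsilon$ by $\epsilon/4$. ∎

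#### 4.2.2 Proof of Proposition 6

The following lemma is proved in Appendix A.2.

**Lemma 10.** *For $\tau\le1$, the score $s_\tau$ is $L$-Lipschitz. With $C=C(d,\Lambda)$,*

$$\|s_\tau(u)+\nabla V(u)\|\le C\sqrt\tau\,(1+\|u\|),\qquad \|s_\tau(u)+Hu+\tau\bar q\|\le C(\|u\|^2+\|u\|^3+\tau^{3/2}).$$

Fix the moves and let $\delta\to0$. Replace each move by the following steps $(A,b)$ of (2.2), and append one final step $(1,\delta^3)$.

| Move | Steps |
|---|---|
| (M1) | $(\delta^2,c\delta^2),\ (\delta^8,\beta\delta^{-2})$ |
| (M2) | $(\delta^3,0),\ (\delta^8,\delta^{-3})$ |
| (M3) | $(\delta^2,0),\ (1,\delta^4),\ (\delta^8,\delta^{-2})$ |

By (2.3), every step but the final one has $v_k=O(\delta^4)$. Hence $\tau_k=\delta^3+O(\delta^4)$ for all $k$. Lemma 10 gives

$$\delta^{-2}s_{\tau_k}(\delta^2z)=-Hz+O\big(\delta(1+\|z\|^3)\big),\qquad \delta^{-3}s_{\tau_k}(\delta^3z)=-Hz-\bar q+O\big(\delta(1+\|z\|^3)\big). \tag{4.8}$$

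Both left-hand sides are $L$-Lipschitz in $z$.

We argue by induction over the moves, with $o(1)$ understood in $L_2$. Initially $u_0=o(1)$. Suppose a block starts at $u+o(1)$, where $u$ is the ideal state. The moves grow at most linearly, so $u$ has bounded moments of every order. Recall that $\|\mathrm{err}_k\|_{L_2}\le v_kM$.

In the first step of (M1), $F_k\to\infty$, so $v_k=o(\delta^4)$. In the middle step of (M3), $v_k=\delta^4$. Just before the last step of the block, the state in the three cases is therefore

$$\delta^2\big(u-c\nabla V(u)+o(1)\big),\qquad \delta^3\big(u+o(1)\big),\qquad \delta^2\big(u+\xi+o(1)\big).$$

By (4.8), the last step completes the move up to $o(1)$. The final appended step changes the state by $o(1)$. All bounds are uniform over the allowed $p_0$ and $\hat s$, so one small $\delta$ works for all of them. ∎

#### 4.2.3 Proof of Proposition 7

Call a map *realizable* if, for every moderate $R$, a polynomial number of moves with moderate parameters approximates it within $1/R$ on the ball of radius $R$. For a random map, we require this whenever the Gaussian vectors also lie in that ball.

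We use one rule. Suppose that for each moderate $R$ a map is within $1/R$, on that ball, of a composition of polynomially many realizable maps with moderate intermediate states. Then it is realizable. Indeed, every map below has a moderate Lipschitz constant on moderate balls, and a product of polynomially many moderate numbers is moderate. The rule is nested only a bounded number of times.

In this proof, $1/\delta$ is a sufficiently large moderate number, and $O(\cdot)$ hides moderate factors independent of $\delta$.

**Diagonal maps.** Apply (M1) with parameters $(\delta,0)$ and then $(\beta/\delta,c)$. The result is $\beta H^2(I-cH)u+O(\delta)$, so this linear map is realizable.

Let $D$ be any moderate diagonal matrix. Let $\mathcal I$ be the polynomial of degree less than $d$ with $\mathcal I(h_i)=D_{ii}h_i^{-2d}$, and put

$$P(t)=\prod_i(h_i-t)+\delta\,\mathcal I(t).$$

At the points $h_i\pm1/(3\Lambda)$, the product has magnitude at least $(3\Lambda)^{-d}$ and $\mathcal I$ is moderate. So $P$ changes sign near each $h_i$, and $P(t)=\prod_i(r_i-t)$ with $|r_i-h_i|\le1/(3\Lambda)$. In particular $r_i>0$, and

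$$D=\delta^{-1}H^{2d}P(H)=\delta^{-1}\prod_ir_iH^2(I-H/r_i)$$

is realizable.

**Gradient steps, translations and noise.** Composing the three moves with $-H^{-1}$ gives (I4), $u\mapsto u+H^{-1}\bar q$ and $u\mapsto u+\xi$. Conjugation by a diagonal $D$ turns the last two maps into $u+DH^{-1}\bar q$ and $u+D\xi$. By approximation, $D$ may be singular. Since $|\bar q_i|\ge1/\Lambda$, we obtain all moderate translations and (I3).

**Squares.** For $i\ne j$, let $D_{jj}=\delta^2$ and $D_{ii}=\delta^4$, with the other diagonal entries equal to $\delta^3$. Then

$$\nabla V(Dx)=HDx+\delta^4x_j^2Q(e_j)+O(\delta^5).$$

With $c=1/(2\Lambda)$, it follows that

$$D^{-1}(I-cH)^{-1}\big(Dx-c\nabla V(Dx)\big)=x-\frac{cq_{ij}}{1-ch_i}x_j^2e_i+O(\delta).$$

Conjugating by a rescaling of $x_i$ gives $x_i\leftarrow x_i\pm x_j^2$. The identity $(x_j+\lambda'/4)^2-(x_j-\lambda'/4)^2=\lambda'x_j$ then gives (I1).

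Next let $D_{ii}=\delta^2$, with the other entries $\delta^3$, and take $c=1/h_i$. The $i$th coordinate of $Dx-c\nabla V(Dx)$ is $-cq_{ii}\delta^4x_i^2+O(\delta^5)$. For $k\neq i$, the $k$th is $(1-h_k/h_i)\delta^3x_k+O(\delta^4)$. A diagonal rescaling gives $x_i\leftarrow x_i^2$.

**Cosine.** Let $|x_i|\le R\le N=2^k$. Start from

$$1-\frac{x_i^2}{2N^2}=\cos\Big(2\arcsin\frac{x_i}{2N}\Big)$$

and apply $t\mapsto2t^2-1$ a total of $k$ times. The iterates stay in $[-1,1]$, and the result is within $R^3/N^2$ of $\cos x_i$. So (I2) is realizable.

**The whole program.** The instructions are globally Lipschitz with moderate constants. By the rule, polynomially many moves approximate the program within $\epsilon/2$ whenever all Gaussian vectors have norm at most $e^n$. This event fails with probability at most $\exp(-e^n)$. Both outputs have moderate $L_4$ norms, because moves and instructions grow at most linearly. The Cauchy–Schwarz inequality completes the proof. ∎

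#### 4.2.4 Proof of Proposition 8

We first allow two discontinuous instructions: $x_i\leftarrow\operatorname{sign}(\sin x_i)$, and rounding $x_i$ to the nearest integer while the other registers are zero.

**Gates.** One register holds an integer $Z$ whose binary digits include all bits computed so far. Applying $\operatorname{sign}\circ\sin$ to $\pi2^{-j}(Z+\frac12)$ in a second register reads digit $j$. An affine instruction adds this bit, or its negation, to an unused position of $Z$. Adding two bits at the same position leaves their AND as the carry. A fair coin is $\operatorname{sign}(\sin\zeta)$.

**Loading a point.** Write the desired coordinates as $2^{-p}X_k-2^p$, with integers $0\le X_k<2^{2p+1}$. Relabel so that the queried index is $d$, and move the memory to register $d$. Suppose $Z<2^N$, and let $l$ be a large constant multiple of $p+n$. By copying digits, change the memory to

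$$Z'=Z+2^N\sum_{k=1}^d2^{kl}X_k.$$

Periodicity removes the blocks above $X_k$, and the sine is nearly linear on what remains. Thus

$$\frac{2^l}{2\pi}\sin\big(2\pi\,2^{-N-(k+1)l}Z'\big)=X_k+O(2^{6p-l})\quad(k<d),\qquad 2^{-N-dl}Z'=X_d+O(2^{2p-l}).$$

So we can bring the state to a point $\tilde x$ within $O(\sqrt d\,2^{6p-l})$ of the desired point. Its last coordinate is an invertible affine function of $Z'$, so the memory is retained. This also produces the output of the circuit.

**Queries.** At $\tilde x$, apply (I4) with $c=2^{2-N-(d+1)l}$, and set all registers but the last to zero. An affine instruction turns the last into

$$2^lZ'+2^{l-1}-2^{p+2}\partial_dV(\tilde x).$$

Add $e^{-n}\zeta$ and round. If $|\zeta|\le e^n$, the result is $2^lZ'+Z''$ with $0\le Z''<2^l$, and $2^{-p-2}(2^{l-1}-Z'')$ is an admissible answer. Each query adds $O(dl)$ digits. Hence the program has polynomial length and moderate coefficients.

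**Removing the discontinuities.** To compute a sign on $[-1,1]$, iterate $t\mapsto\sin(\pi t/2)$. To round, iterate $t\mapsto t-\sin(2\pi t)/(2\pi)$, using a second register. Both maps are increasing. Their fixed points are the jumps, which repel geometrically, and the desired values, which attract. So $O(\log R')$ iterations give error $1/R'$ at distance at least $1/R'$ from a jump.

For every input $t$, the result has magnitude at most $|t|+1$. The outputs of both programs therefore have a moderate $L_4$ bound that does not depend on $R'$.

In the discontinuous program, reading digit $j$ has margin at least $2^{-j}$. Every other discontinuous instruction has a conditionally Gaussian argument with standard deviation at least $e^{-n}$. It falls within $1/R$ of a jump with probability $O(e^n/R)$.

Choose a moderate $R$ that exceeds all the inverse margins and makes these events contribute at most $\epsilon/4$, by Cauchy–Schwarz. Then choose a moderate $R'$ so large that, outside these events, the accumulated error stays below $\min(1/2R,\epsilon/4)$. The event that some $|\zeta|$ exceeds $e^n$ is negligible as before. On it, we let the circuit use correctly rounded answers. ∎

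## 5 Conclusion and Future Work

No forward process makes the Euler sampler converge faster than polynomially on all well-conditioned data. For each distribution with a nondegenerate mode at the origin, some forward process gives polylogarithmic complexity.

We have not optimized either exponent. In particular, Theorem 1 does not give $\Omega(\sqrt d/\epsilon)$, and whether that rate holds over all schedules remains open. We also do not know whether Theorem 2 extends to $d=1$ or to degenerate modes.

## Appendix A. Additional Technical Proofs

### A.1 Proof of Lemma 5

For fixed coefficients, $\mathbb E\phi(Y_K)$ is smooth in $(\alpha,\beta)$. It suffices to approximate it to the stated order by some quadratic polynomial, which must then be its Taylor polynomial. The symbol $\lesssim$ hides factors $K^{O(1)}$. Put $\|G\|_*=\sup_x|G(x)|/(1+\|x\|)^3$.

We first record an estimate that is uniform in $t\in(0,1]$. Let $Z\sim\mathcal N(0,tI)$ have density $\gamma$, and let $X$ be a vector field with $X(0)=0$ and $\|\nabla X\|\le\varepsilon\le1/4$. Then

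$$\big|\mathbb E[G(Z+X(Z))-G(Z)]\big|+\big|\mathbb E[X(Z)\cdot\nabla G(Z)]\big|\le C\varepsilon\|G\|_*. \tag{A.1}$$

The second term is bounded by integration by parts. For the first, a change of variables gives $\mathbb EG(Z)=\mathbb E[G(Z+X(Z))\mathcal J]$, with $\mathcal J=\det(I+\nabla X(Z))\,\gamma(Z+X(Z))/\gamma(Z)$. The claim follows from

$$|\mathcal J-1|\le C\varepsilon(1+\|Z\|^2/t)\,e^{\|Z\|^2/4t}.$$

Let $\mathcal H_t$ be convolution with $\mathcal N(0,tI)$. Put $\gamma_k=\mathcal N(0,t_kI)$, $\phi_k=\mathcal H_{1-t_k}\phi$, and $\mathcal D_kG(x)=G(x+X_k(x))-G(x)$. The drift in step $k$ acts on functions as $I+\mathcal D_k$. Expand the product of these operators, and group the terms with at least three factors $\mathcal D$ by their first and last two indices. This gives

$$\begin{aligned}\mathbb E\phi(Y_K)={}&\mathbb E\phi(\mathbf B_1)+\sum_k\langle\gamma_k,\mathcal D_k\phi_k\rangle+\sum_{j<k}\langle\gamma_j,\mathcal D_j\mathcal H_{t_k-t_j}\mathcal D_k\phi_k\rangle\\&+\sum_{i<j<k}\langle\gamma_i,\mathcal D_i\mathcal P_{ij}\mathcal D_j\mathcal H_{t_k-t_j}\mathcal D_k\phi_k\rangle.\end{aligned}$$

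Here $\mathcal P_{ij}$ is the transition operator of (4.2) strictly between the drifts of steps $i$ and $j$. Both $\mathcal P_{ij}$ and $\mathcal H_t$ have norm $\lesssim1$ for $\|\cdot\|_*$.

Let $X_k^{(1)}$ and $X_k^{(2)}$ be the parts of $X_k$ of degree one and two in $(\alpha,\beta)$. The fields $X_k$, $X_k-X_k^{(1)}$ and $X_k-X_k^{(1)}-X_k^{(2)}$ vanish at the origin. Since $|w_k|\ell_k\le5K$, their gradients are $\lesssim\delta$, $\delta^2$ and $\delta^3$ respectively.

*Single terms.* By Taylor's formula, $\mathcal D_k\phi_k$ is a quadratic polynomial in $(\alpha,\beta)$, up to an error $\lesssim\delta^3$ in $\|\cdot\|_*$.

*Triple terms.* We have $\|\nabla\mathcal D_k\phi_k(x)\|\lesssim\delta(1+\|x\|)$, so $\|\mathcal D_j\mathcal H_{t_k-t_j}\mathcal D_k\phi_k\|_*\lesssim\delta^2$. Applying (A.1) to $\mathcal D_i$ shows that each term is $\lesssim\delta^3$.

*Double terms.* By (A.1), replacing $\mathcal D_k\phi_k$ with $X_k^{(1)}\cdot\nabla\phi_k$ costs $\lesssim\delta^3$. The function $G=\mathcal H_{t_k-t_j}(X_k^{(1)}\cdot\nabla\phi_k)$ satisfies

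$$|G|\lesssim\delta/\ell_k,\qquad \|\nabla G\|\lesssim\delta(1+\|x\|),\qquad \|\nabla^2G\|\lesssim\delta(1+\ell_k)(1+\|x\|).$$

Taylor's formula and (A.1) give, respectively, the two bounds in

$$\big|\langle\gamma_j,\mathcal D_jG-X_j^{(1)}\cdot\nabla G\rangle\big|\lesssim\min\{\delta^3(1+\ell_k),\ \delta^2/\ell_k\}\lesssim\delta^{5/2}.$$

Finally, $\langle\gamma_j,X_j^{(1)}\cdot\nabla G\rangle$ is quadratic in $(\alpha,\beta)$. ∎

### A.2 Proof of Lemma 10

By (2.5), $\mathcal W_2(\pi_{u,\tau},\pi_{u',\tau})\le\|u-u'\|$. So $s_\tau$ is $L$-Lipschitz by (2.4).

The law $\pi_{u,\tau}$ is $\tau^{-1}$-strongly log-concave, and its mode is within $\tau L\|u\|$ of $u$. Hence $X\sim\pi_{u,\tau}$ satisfies $\|X-u\|_{L_3}\le C(\sqrt\tau+\tau\|u\|)$. This gives the first bound, and also $\|X\|_{L_3}\le C(\|u\|+\sqrt\tau)$.

By (2.4), $\mathbb EX=u+O(\tau\|u\|+\tau^{3/2})$. Integration by parts gives

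$$\mathbb E[XX^\top]=\tau I+u\,\mathbb EX^\top-\tau\,\mathbb E[\nabla V(X)X^\top]=\tau I+O(\|u\|^2+\tau^2).$$

Therefore $\mathbb EQ(X)=\tau\bar q+O(\|u\|^2+\tau^2)$. Substituting the expansion of $\nabla V$ into (2.4) proves the second bound. ∎

### A.3 Proof of Proposition 9

**The ideal chain.** Put $\sqrt\tau=\sqrt m/(3Ln^2)$ and $N=\lceil18\kappa^2n^6\rceil$. Start from $X_0\sim\mathcal N(0,I/L)$, set $Y_j=X_j+\sqrt\tau\,\xi_j$, and draw $X_{j+1}\sim\pi_{Y_j,\tau}$. This chain preserves $p_0$. By (2.5), each iteration contracts $\mathcal W_2$ by the factor $(1+m\tau)^{-1}$. Hence

$$\mathcal W_2(\mathcal L(X_N),p_0)\le2\sqrt{d/m}\,e^{-n^2}.$$

As densities, $\mathcal L(X_0)\le\kappa^{d/2}p_0\le\kappa^d\mathcal N(0,I/m)$. In stationarity, $X_{j+1}-Y_j\sim\mathcal N(0,\tau I)$. Also $\mathbb P(\|\xi\|>n)\le2^{d/2}e^{-n^2/4}$. So, except with probability $e^{-\Omega(n^2)}$, all the $X_j$ have norm at most $n/\sqrt m$, and all the increments $Y_j-X_j$ and $X_{j+1}-Y_j$ have norm at most $n\sqrt\tau$.

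**Rejection with gradients only.** Let $\|y\|\le2n/\sqrt m$. Draw $\xi$, and reject it if $\|\xi\|>n$. Otherwise draw a unit-rate Poisson process on $[0,1]\times[0,2]$. Accept $y+\sqrt\tau\,\xi$ if no point $(t,w)$ of the process satisfies

$$w<1+\sqrt\tau\,\xi\cdot\nabla V(y+t\sqrt\tau\,\xi). \tag{A.2}$$

By the choice of $\tau$, the right-hand side lies in $[0,2]$. The acceptance probability is therefore $\exp(-1+V(y)-V(y+\sqrt\tau\xi))\ge e^{-2}$. An accepted point has the law $\pi_{y,\tau}$ conditioned on the ball of radius $n\sqrt\tau$ about $y$.

Allow $n^3$ proposals per iteration and $n^2$ Poisson points per proposal, and omit the test on $\|\xi\|$. The resulting procedure has polynomial length. It can be coupled to return $X_N$, except with probability $e^{-\Omega(n^2)}$.

**Finite precision.** Take $p=n^3$. Generate each scalar random variable by applying its inverse distribution function to a uniform variable. The first $3p$ binary digits of that variable determine the result within $2^{-p}$, except with probability $O(2^{-p})$. A circuit of polynomial size computes it.

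Every point visited is a sum of polynomially many scaled Gaussian vectors. As long as the decisions agree, rounding and admissible answers therefore change each quantity by at most $2^{-p}e^{O(n)}$. Each decision (A.2) involves a fresh uniform variable $w$. So, except with probability $e^{-\Omega(n^2)}$, all decisions agree, whatever the admissible answers are.

Finally, clip the output to $[-2^n,2^n]^d$. Since $\|X_N\|_{L_4}=e^{O(n\log n)}$, the exceptional events contribute $e^{-\Omega(n^2)}$ to the error. The total is at most $\epsilon$. ∎

## Appendix B. Derivation of Corollary 3

Subtract a constant so that $V(0)=0$. Put $h_i=m(1+i/(2d))$ and

$$W(x)=\frac12\sum_ih_ix_i^2+\frac13\Big(\sum_ix_i\Big)^3.$$

Its signature has $q_{ij}=1$ and $\bar q_i=d$. On a ball of radius $r\le m/(8d^{3/2})$, the Hessian of $W$ lies between $3m/4$ and $7m/4$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $N\ge1$, set

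$$\chi(x)=\chi_0\big(N^{-1}\log(\|x\|/r)\big),\qquad \tilde V=V+\chi\,(W-V).$$

We have $\|\nabla\chi\|\le C/(N\|x\|)$ and $\|\nabla^2\chi\|\le C/(N\|x\|^2)$. On the ball, $|W-V|\le CL\|x\|^2$ and $\|\nabla(W-V)\|\le CL\|x\|$. Hence, almost everywhere,

$$\nabla^2\tilde V=(1-\chi)\nabla^2V+\chi\nabla^2W+O(L/N).$$

For $N$ a large constant multiple of $\kappa$, this lies between $m/2$ and $2L$.

Let $\tilde p_0\propto e^{-\tilde V}$. Since $\sup\|\nabla\tilde V-\nabla V\|\le CLr$, (2.5) gives $\mathcal W_2(p_0,\tilde p_0)\le C'\kappa r$. Take $r=\min\{m/(8d^{3/2}),\ \epsilon/(C'\kappa)\}$.

The potential $\tilde V$ equals $W$ on the ball of radius $re^{-N}$. So Assumption 3 holds with a signature independent of $p_0$, and with

$$\log\Lambda=O\big(\kappa+\log(d(L+1/m)/\epsilon)\big).$$

Theorem 2 provides the schedule. ∎
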